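# Exact Sensor Placement under Multiple Agent Failures and Attacks: A Complexity Dichotomy for Robust Observability of Structured Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the cheapest placement of dedicated sensors that keeps a structured linear network observable when several components fail. Each of the $n$ agents has a scalar state, and the couplings are independent parameters. The problem is known to be NP-hard for one sensor failure and for one link failure. We show that it becomes tractable when the agents themselves may fail.

For every digraph and every $k$, an optimal placement tolerating any $k$ agent failures can be computed in time polynomial in both $n$ and $k$. The minimum number of sensors obeys a min–max formula. If sensors may be repeated, the same algorithm is optimal for any $k$ failures of agents, directed links and sensors together. For almost all parameters, it is then also optimal for noise-free state reconstruction under a given total number of attacks on state equations and sensors.

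We then classify all fixed failure models that restrict the numbers of failed agents, links and sensors, with at most one sensor per state. The problem is polynomial if the largest permitted number of failures, with undirected links counted twice, can consist of agents alone. Every other model is APX-hard with unit costs, and its best polynomial-time approximation ratio with general costs is $\Theta(\log n)$ unless P = NP. Finally, on locally tree-like networks we determine the minimum number of sensors up to $o(n)$ for every fixed nontrivial model without sensor failures.

## 1 INTRODUCTION

A sensor configuration for a large network should remain adequate when parts of the network break down or are corrupted. Consider the system

$$\dot x(t)=Ax(t),\qquad y(t)=Cx(t),\qquad x(t)\in\mathbb R^n, \tag{1}$$

where only the zero pattern of $A$ is known. The sensors are *dedicated*: each row of $C$ is a row of the identity matrix. We identify each state variable with an agent.

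Without failures, a cheapest structurally observable configuration can be found in polynomial time [4], [5]. Liu, Pequito, Kar, Sinopoli and Aguiar [1] showed that the problem is NP-hard if one sensor may fail, and also if one link may fail. They left open how to design efficiently for many simultaneous failures.

Their results suggest that more failures, of more kinds, can only make the design harder. We show that this is false. Suppose that the network must survive any $k$ failures among its sensors, its directed links *and its agents*. This stronger requirement can be met at exactly minimum cost in polynomial time, for every $k$. We also determine which failure models share this property.

*Related Work*

For sensor failures, the best results we know are those of Wang and Dong [6]. They give a $3/2$-approximation for one failure and unit costs, and exact algorithms that are exponential in $k$ and in the matching deficiency. Their work builds on fault-tolerant matroid bases [7], [8]. Protecting a matching against one edge failure is closely related to set covering [9]. For general structured outputs, even computing the number of sensor failures that a given configuration tolerates is NP-hard [10].

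Robustness of a given configuration to agent and link failures was studied in [11]. If every state has a self-loop, robustness to agent failures is purely a connectivity requirement. The design problem is then the source location problem solved by Nagamochi, Ishii and Ito [12], and one of our two matroids expresses their requirement. Connectivity is also used in [13] to design robust communication networks. General patterns impose a rank requirement as well, which is the source of the hardness in [1].

State reconstruction under attacks is characterized algebraically in [14], [15], [16]. Graph conditions for unknown inputs at known locations appear in [17]. Weerakkody et al. [18], [19] give vertex-separator conditions for attacks at unknown locations in networks with self-loops, and use them to design communication graphs. Sensor placement to improve actuator security indices is studied in [20]. To our knowledge, no exact polynomial-time placement algorithm was known for arbitrary patterns, either under agent failures or under joint attacks on state equations and sensors.

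The contributions of this paper are the following.

1. We give an exact polynomial-time algorithm and a min–max formula for $k$ agent failures, on arbitrary digraphs and with $k$ part of the input (Theorem 1).
2. We prove that tolerance to failures of all kinds is generically equivalent to security against attacks. With repeated sensors allowed, this yields optimal placements for both (Theorem 2 and Corollary 1).
3. We prove a dichotomy for all fixed models defined by numbers of failures, with at most one sensor per state (Theorem 3). The problems of [1] lie on its hard side.
4. We give asymptotically optimal placements on locally tree-like networks. These cover fixed models without sensor failures, and all other fixed models under a degree condition (Theorem 4).

The matroid tools are classical [21], [22], [23]. What is new is that they describe these design problems exactly, and that they cover every tractable model in the class unless P = NP.

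Section 2 states the problems and Section 3 collects known results. Section 4 contains the main results, whose proofs are in the Appendix. Section 5 gives an example, and Section 6 concludes.

## 2 PROBLEM FORMULATION

Let $\bar A\in\{0,\star\}^{n\times n}$ be a pattern whose $m$ starred entries are independent real parameters. Its *state digraph* $\mathcal D=(\mathcal X,\mathcal E)$ has an arc $(x_i,x_j)$ when $[\bar A]_{ji}=\star$. Self-loops are allowed. A *placement* is a set $\mathcal F\subseteq\mathcal X$ of measured states. A sensor at $x$ has rational cost $c(x)\ge0$. A system is *structurally observable* if some realization of its pattern is observable.

A *scenario of type* $(a,l,b,s)$ consists of:

- $a$ failed agents, each deleted together with its arcs and its sensor;
- $l$ failed directed links, each removing one arc;
- $b$ failed undirected links, each removing whichever arcs join two given distinct agents;
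- $s$ locations at which the sensor, if there is one, is lost.

The *weight* of this type is $a+l+2b+s$.

A *failure model* is a finite nonempty set $\Lambda$ of types that is closed under decreasing coordinates. Its largest weight is denoted by $\kappa(\Lambda)$. A placement is *$\Lambda$-robust* if the surviving system is structurally observable after every scenario with type in $\Lambda$. The empty system counts as observable.

**$\mathcal P_\Lambda$ (Robustness with respect to failures).** Given $\bar A$ and $c$, find a cheapest $\Lambda$-robust placement, or report that none exists.

Supersets of robust placements are robust, so an instance is feasible exactly when $\mathcal X$ is robust. We write $\Lambda_k^{\rm ag}$ for the model of at most $k$ agent failures, and $\Lambda_k^{\rm all}$ for the model containing all types of weight at most $k$.

For attacks, we replace (1) by

$$\dot x=Ax+u,\qquad y=Cx+v. \tag{2}$$

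A *$k$-attack* is a piecewise continuous signal $(u,v)$ with at most $k$ components that are not identically zero. Neither the locations nor the values are known to the observer. The pair $(A,C)$ is *$k$-secure* if, under every $k$-attack, $y\equiv0$ implies $x(0)=0$. By time invariance it then implies $x\equiv0$.

As in [15], [16], the output determines the state under all $r$-attacks exactly when $(A,C)$ is $2r$-secure. For one direction, subtract two runs with equal outputs. For the other, split a $2r$-attack into two $r$-attacks.

Here we allow a number $z(x)\ge0$ of sensors at each state $x$, and each sensor fails or is attacked separately. We write $z(S)=\sum_{x\in S}z(x)$.

**$\mathcal P_{\rm sec}$ (Robustness with respect to attacks).** Given $\bar A$, $c$ and $k$, minimize $\sum_x c(x)z(x)$ so that almost every realization is $k$-secure.

## 3 PRELIMINARIES AND TERMINOLOGY

For $S\subseteq\mathcal X$, let $N(S)$ be the set of heads of arcs with tail in $S$. This set may meet $S$. Put

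$$\deg(x)=|N(x)\setminus\{x\}|,\qquad \mathcal H_k=\{x\in\mathcal X:\deg(x)\ge k+1\}.$$

Given a scenario, $N'(S)$ denotes the same neighborhood in the surviving digraph. A lost out-neighbor is a failed agent or the head of a failed arc. Hence every set $S$ of surviving agents satisfies

$$|N(S)\setminus N'(S)|\le a+l+2b. \tag{3}$$

**Definition 1.** A nonempty set $S$ of surviving agents is *closed* if $N'(S)\subseteq S$, and is a *dilation* if $|N'(S)|<|S|$. In either case it is an *obstruction*. □

The classical reachability and rank conditions take the following form.

**Lemma 1** ([2], [3]). *The surviving system is structurally observable if and only if every obstruction contains a working sensor.* □

The rank test for strong observability [24, Ch. 7] applies to (2) once the attacked channels are fixed. It requires that $\begin{bmatrix}\lambda I-A\\ C\end{bmatrix}$ have rank $n$ for all $\lambda\in\mathbb C$ after the attacked rows are deleted. Ranging over all choices of channels gives the next statement.

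**Lemma 2.** *The pair $(A,C)$ is $k$-secure if and only if $((\lambda I-A)\xi,\,C\xi)$ has more than $k$ nonzero entries for all $\lambda\in\mathbb C$ and all nonzero $\xi\in\mathbb C^n$.* □

We also use two facts about a pair of matroids on a set $H$ with rank functions $\rho_0,\rho_1$.

- The largest common independent set has size $\min_{Y\subseteq H}\{\rho_0(Y)+\rho_1(H\setminus Y)\}$ [21].
- A common independent set of maximum weight can be found in at most $|H|$ augmentations. Each needs the fundamental circuits of the current set and $O(|H|^2)$ further operations [23].

## 4 MAIN RESULTS

We treat agent failures in Section 4.1 and attacks in Section 4.2. Section 4.3 classifies all failure models, and Section 4.4 concerns sparse networks.

### 4.1 Robustness with respect to agent failures

**Definition 2** (Demand). For nonempty $S\subseteq\mathcal X$, let

$$f_0(S)=|N(S)|-k,\qquad f_1(S)=|N(S)\cup S|-k-1.$$

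The *demand* of $S$ is

$$d_k(S)=|S|-\min\{f_0(S),f_1(S)\}=k+\max\{|S|-|N(S)|,\ 1-|N(S)\setminus S|\}.$$

A set $I\subseteq\mathcal H_k$ is *independent in* $\mathcal M_i$, for $i\in\{0,1\}$, if $|S|\le f_i(S)$ for every nonempty $S\subseteq I$. □

Directly from the definition, and because $f_0$ and $f_1$ are nondecreasing,

$$d_k(\{x\})=k+1-\deg(x),\qquad d_k(S)\le d_k(T)+|S\setminus T|\quad(\emptyset\ne T\subseteq S). \tag{4}$$

The next lemma eliminates the quantifier over scenarios.

**Lemma 3.** *(i) In a scenario of type $(a,l,b,s)$ and weight at most $k$, every obstruction $S$ has $d_k(S)\ge s+1$.*

*(ii) A placement $\mathcal F$ is $\Lambda_k^{\rm ag}$-robust if and only if $d_k(S)\le0$ for all nonempty $S\subseteq\mathcal X\setminus\mathcal F$. Equivalently, $\mathcal X\setminus\mathcal F$ is a subset of $\mathcal H_k$ that is independent in both $\mathcal M_0$ and $\mathcal M_1$.* □

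Both $\mathcal M_0$ and $\mathcal M_1$ are matroids, as we verify in the Appendix. This gives a one-step design procedure: find a common independent set $I$ of maximum total cost, and measure every state outside $I$.

**Theorem 1.** *For every digraph, all nonnegative costs and every $k\ge0$, a cheapest $\Lambda_k^{\rm ag}$-robust placement can be computed in $O((k+1)n^2(n+m))$ operations. The minimum number of sensors is*

$$|\mathcal X\setminus\mathcal H_k|+\max\sum_i d_k(S_i), \tag{5}$$

*where the maximum is over all families, possibly empty, of pairwise disjoint nonempty subsets $S_i$ of $\mathcal H_k$.* □

Thus a minimum placement always has a short certificate of optimality: a list of disjoint regions whose demands account for all its sensors in $\mathcal H_k$.

### 4.2 Robustness with respect to attacks

An attacked agent stays in the network and may inject an arbitrary signal, and its state must still be recovered. Nevertheless, attacks and failures impose the same condition on the sensors.

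**Theorem 2.** *For every pattern $\bar A$, every vector $z$ of sensor multiplicities and every $k\ge0$, the following are equivalent.*

- *(a) Some realization is $k$-secure.*
- *(b) Almost every realization is $k$-secure.*
- *(c) The configuration $z$ is $\Lambda_k^{\rm all}$-robust.*
- *(d) $z(S)\ge d_k(S)$ for every nonempty $S\subseteq\mathcal X$.*
- *(e) The support of $z$ is $\Lambda_k^{\rm ag}$-robust, and $z(x)\ge k+1-\deg(x)$ for every $x$.* □

Every $\Lambda_k^{\rm ag}$-robust placement contains $\mathcal X\setminus\mathcal H_k$, and the multiplicity constraints in (e) concern only these states. Theorem 1 therefore gives the following.

**Corollary 1.** *Let $\mathcal F^*$ be the placement computed in Theorem 1. Put $k+1-\deg(x)$ sensors at each $x\notin\mathcal H_k$, and one sensor at each $x\in\mathcal F^*\cap\mathcal H_k$. This solves $\mathcal P_{\rm sec}$, and it is a cheapest $\Lambda_k^{\rm all}$-robust configuration with repetitions allowed.*

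*If only one sensor per state is allowed, both problems are feasible exactly when $\deg(x)\ge k$ for all $x$. In that case $\mathcal F^*$ is optimal.* □

Taking $k=2r$ gives a cheapest configuration whose output generically determines the state under any $r$-attack.

### 4.3 Robustness with respect to arbitrary failure models

**Definition 3.** A failure model $\Lambda$ is *agent-dominated* if $(\kappa(\Lambda),0,0,0)\in\Lambda$. □

**Theorem 3.** *Fix a failure model $\Lambda$, and let $\kappa=\kappa(\Lambda)$.*

*(i) If $\Lambda$ is agent-dominated, then $\mathcal P_\Lambda$ is solvable in polynomial time. On feasible instances, the $\Lambda$-robust placements are exactly the $\Lambda_\kappa^{\rm ag}$-robust ones.*

*(ii) Otherwise, $\mathcal P_\Lambda$ is APX-hard with unit costs. With costs in $\{0,1\}$, it is NP-hard to approximate within $\gamma\log n$ for some $\gamma>0$. Both statements hold for feasible instances on strongly connected digraphs without self-loops. For arbitrary costs, an $O(\log n)$-approximation can be computed in polynomial time.* □

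Some instances of the criterion are listed below.

| Permitted failures | $\kappa$ | Complexity |
|---|---|---|
| One sensor or one directed link | 1 | NP-hard |
| One sensor, one directed link or one agent | 1 | Polynomial |
| One undirected link or one agent | 2 | NP-hard |
| One undirected link or two agents | 2 | Polynomial |
| One agent and one sensor together | 2 | NP-hard |
| Any two among agents and sensors | 2 | Polynomial |

Informally, the demand inequalities have a matroid structure only when all of them are imposed. Agent failures impose all of them. A model that is not agent-dominated exempts certain sets, and deciding which exempt sets to measure anyway is a covering problem.

### 4.4 Locally tree-like networks

Many models on the hard side can be solved asymptotically on sparse networks. Consider a sequence of digraphs with $n\to\infty$ vertices. Distances, balls and forests refer to the underlying simple undirected graph, with self-loops ignored. The sequence is *locally tree-like* if, for every fixed radius, the balls around all but $o(n)$ vertices induce trees.

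Let

$$h=\max\{a+l+b:(a,l,b,s)\in\Lambda\}.$$

Let $\mu_h$ be the largest number of vertices of $\mathcal H_h$ that can be matched to distinct out-neighbors.

**Theorem 4.** *Fix $\Lambda$ with $\kappa(\Lambda)\ge1$, and consider a locally tree-like sequence. Suppose that either*

- *(i) $\Lambda$ permits no sensor failures, or*
- *(ii) the instances are feasible and $\deg(x)\ge\max\{2,h+1\}$ for every $x$.*

*Then the minimum size of a $\Lambda$-robust placement is $n-\mu_h+o(n)$. For every fixed $\varepsilon>0$, a robust placement of size at most $n-\mu_h+\varepsilon n+o(n)$ can be computed in polynomial time.* □

In case (ii) we have $\mathcal H_h=\mathcal X$, and $n-\mu_h$ sensors are needed even without failures. Robustness then costs only $o(n)$ additional sensors.

Case (i) extends the maximum-matching density formula for complex networks [25], [26] to robust placement.

**Corollary 2.** *Fix $\Lambda$ with $\kappa(\Lambda)\ge1$ and no sensor failures. Consider the directed configuration model, with parallel arcs merged, whose empirical joint degree law converges together with its first moments. Let the limit law have mean degree $\bar d\in(0,\infty)$, out-degree probabilities $p_j$ and in-degree generating function $\psi$. Put*

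$$\alpha(t)=\sum_{j\le h}p_j+\sum_{j>h}p_jt^j,\qquad \theta=\frac1{\bar d}\sum_{j>h}jp_j.$$

*Then the minimum fraction of measured states converges in probability to*

$$\max_{0\le w\le\theta}\left\{\alpha\!\left(1-\frac{\psi'(1-w)}{\bar d}\right)-1+\psi(1-w)+w\,\psi'(1-w)\right\}. \tag{6}$$

□

## 5 ILLUSTRATIVE EXAMPLE

Take $k=1$, unit costs, and the following strongly connected digraph.

| $x$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ |
|---|---|---|---|---|---|---|
| $N(x)$ | $x_2,x_5$ | $x_1,x_5$ | $x_1,x_5$ | $x_3,x_6$ | $x_6$ | $x_3,x_4$ |

Only $x_5$ lies outside $\mathcal H_1$, so it must be measured. The set $\{x_2,x_3\}$ is dependent in $\mathcal M_0$. The sets $\{x_1,x_2\}$ and $\{x_4,x_6\}$ are dependent in $\mathcal M_1$. Each of the three has demand one.

The set $\{x_1,x_3,x_4\}$ is independent in both matroids. Hence $\mathcal F^*=\{x_2,x_5,x_6\}$ tolerates any agent failure. The family $\{x_1,x_2\},\{x_4,x_6\}$ gives the value $1+2=3$ in (5), which certifies optimality.

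All degrees are at least one. By Corollary 1, the same three sensors also tolerate any single sensor or directed link failure, and almost every realization is $1$-secure.

Without failures, $\{x_3\}$ is a minimum placement. Every $\Lambda_1^{\rm ag}$-robust placement containing it has at least four sensors. Thus, as observed in [1] for sensor and link failures, extending a nominal optimum can be suboptimal.

## 6 CONCLUSIONS AND FURTHER RESEARCH

When every agent is vulnerable, optimal sensor placement against any number of simultaneous failures reduces to the intersection of two matroids. The same computation gives optimal placements against attacks on state equations and sensors. Unless P = NP, the agent-dominated models are the only fixed models in our class that admit exact polynomial-time algorithms. By duality, the results on failures also hold for actuator placement and structural controllability.

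Two questions remain. For the hard models with unit costs, we have not determined which ones admit constant-factor approximations. Also, Corollary 1 ensures that the state is determined by the output, but it does not provide an efficient estimator or bound the effect of noise.

## 7 APPENDIX

### Proof of Lemma 3

(i) Put $w=a+l+2b$. By (3), a dilation has $|S|-|N(S)|\ge1-w$, and a closed set has $1-|N(S)\setminus S|\ge1-w$. In both cases $d_k(S)\ge k+1-w\ge s+1$.

(ii) Sufficiency follows from (i) and Lemma 1. For necessity, let $\mathcal F$ be robust and let $S\subseteq\mathcal X\setminus\mathcal F$ be nonempty. If $|N(S)\setminus S|\le k$, failing these agents makes $S$ closed. Hence $|N(S)\setminus S|\ge k+1$.

Now fail exactly $k$ agents of $N(S)\setminus S$. Since $S$ is not a dilation, $|N(S)|-k\ge|S|$. The two inequalities together say that $d_k(S)\le0$. The equivalent formulation follows from Definition 2 and the singleton case of (4). ∎

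### Proof of Theorem 1

Fix $i\in\{0,1\}$ and write $f(S)=f_i(S)=|\Gamma(S)|-k'$. Here $k'=k+i$, and $\Gamma(S)$ is $N(S)$ for $i=0$ and $N(S)\cup S$ for $i=1$. The function $f$ is nondecreasing and submodular, and it is positive on nonempty subsets of $\mathcal H_k$.

*Matroid and rank.* We recall the classical argument [21]. Let $Y\subseteq\mathcal H_k$, and let $J$ be a maximal independent subset of $Y$. Call a nonempty set $T\subseteq J$ *tight* if $|T|=f(T)$. If tight sets $T,T'$ intersect, then

$$f(T\cup T')\le f(T)+f(T')-f(T\cap T')\le|T\cup T'|,$$

so their union is tight. The maximal tight sets $T_1,\dots,T_t$ are therefore disjoint.

For each $y\in Y\setminus J$, maximality gives $T\subseteq J$ with $f(T\cup\{y\})\le|T|$. This set is nonempty because $f(\{y\})\ge1$. It follows that $T$ is tight and $\Gamma(y)\subseteq\Gamma(T)$. Add $y$ to the maximal tight set containing $T$.

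This produces disjoint sets $S_j\supseteq T_j$ with $f(S_j)=|T_j|$, and hence

$$|Y|-|J|=\sum_j\big(|S_j|-f(S_j)\big). \tag{7}$$

Every independent subset of $Y$ has at most $f(S_j)$ elements in $S_j$, so by (7) it has at most $|J|$ elements. All maximal independent subsets of $Y$ thus have the same size. Therefore $\mathcal M_i$ is a matroid, and (7) equals $|Y|-\rho_i(Y)$.

*Formula (5).* Let $I$ be a common independent set and let $S\subseteq\mathcal H_k$ be nonempty. Then $|I\cap S|\le\min\{f_0(S),f_1(S)\}$, so $|S\setminus I|\ge d_k(S)$. By Lemma 3, (5) is a lower bound.

For a largest $I$, the intersection theorem gives a set $Y$ with $|I|=\rho_0(Y)+\rho_1(\mathcal H_k\setminus Y)$. Apply (7) to $Y$ in $\mathcal M_0$ and to $\mathcal H_k\setminus Y$ in $\mathcal M_1$. We obtain disjoint sets whose demands sum to at least $|\mathcal H_k|-|I|$. This proves equality.

*Running time.* We use the standard replication test for matroids of this kind; see [22]. Let $I$ be independent in $\mathcal M_i$, and let $x\in\mathcal H_k\setminus I$. Form a bipartite graph whose left side consists of $I$ and $k'+1$ copies of $x$, and join each left vertex to its $\Gamma$-neighbors. By Hall's theorem, the left side can be matched exactly when $I\cup\{x\}$ is independent. With only $k'$ copies it can always be matched.

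Starting from a matching of $I$, we therefore need $k'+1$ augmenting-path searches, and only the last can fail. If it fails, then $(I\setminus\{y\})\cup\{x\}$ is independent exactly for those $y\in I$ reachable by an alternating path from the unmatched copy. This identifies the fundamental circuit.

A matching of $I$ and all fundamental circuits thus cost $O((k+1)n(n+m))$ operations. Weighted matroid intersection uses at most $n$ augmentations. By Lemma 3, the complement of its output is an optimal placement. ∎

### Proof of Theorem 2

*(d) ⇒ (c).* By Lemma 3(i), every obstruction carries at least $s+1$ sensors, so one of them works.

*(c) ⇒ (e).* The first assertion is immediate. If $z(x)+\deg(x)\le k$, fail all sensors at $x$ and all agents in $N(x)\setminus\{x\}$. Then $\{x\}$ is closed and has no working sensor, contrary to (c).

*(e) ⇒ (d).* Let $\mathcal F$ be the support of $z$. If $S\not\subseteq\mathcal F$, then (4) and Lemma 3(ii) give

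$$d_k(S)\le d_k(S\setminus\mathcal F)+|S\cap\mathcal F|\le z(S).$$

If $S\subseteq\mathcal F$, choose $x\in S$. Then (4) gives $d_k(S)\le z(x)+|S|-1\le z(S)$.

*(a) ⇒ (d).* Fix a nonempty set $S$. Take an eigenvector of the principal submatrix $A_{S,S}$, with eigenvalue $\lambda$, and extend it by zeros to $\xi$. Then $(\lambda I-A)\xi$ is supported in $N(S)\setminus S$. Lemma 2 gives

$$|N(S)\setminus S|+z(S)\ge k+1.$$

Next take $\lambda=0$. For $\xi$ supported in $S$, only $q=|N(S)|+z(S)$ specified entries of $(A\xi,C\xi)$ can be nonzero. Some nonzero $\xi$ annihilates $\min\{q,|S|-1\}$ of them. Lemma 2 gives $q-|S|+1\ge k+1$. The two inequalities together are (d).

*(d) ⇒ (b).* Regard $A$ as a point of $\mathbb C^m$. Suppose that $(\lambda,\xi)$ violates the condition of Lemma 2, and let $S$ be the support of $\xi$. Then $C\xi$ has exactly $z(S)$ nonzero entries. Hence $(\lambda I-A)\xi$ vanishes outside some set $W$ with $|W|\le k-z(S)$.

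Fix $S$ and $W$, and normalize one coordinate of $\xi$ to one. Then $\xi$ ranges over a variety of dimension $|S|-1$. For fixed $(\lambda,\xi)$, each vertex of $N(S)\setminus W$ imposes a nonconstant affine equation on the free entries of its row of $A$. These equations involve disjoint sets of variables, so they are independent.

- If $\lambda=0$, then by (d) their number is at least $|N(S)|+z(S)-k\ge|S|$.
- If $\lambda\ne0$, then $(\lambda,\xi)$ ranges over a variety of dimension $|S|$. The entries of $(\lambda I-A)\xi$ indexed by $S\setminus N(S)$ are nonzero, so $S\setminus N(S)\subseteq W$. By (d), the number of equations is
$$|(N(S)\cup S)\setminus W|\ge|S|+|N(S)\setminus S|+z(S)-k\ge|S|+1.$$

In both cases the number of equations exceeds the dimension of the set of pairs $(\lambda,\xi)$. The violating triples $(A,\lambda,\xi)$ therefore form a constructible set of dimension at most $m-1$. Its projection lies in a proper algebraic subset of $\mathbb C^m$.

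There are finitely many pairs $(S,W)$, and the real points of a proper algebraic subset have measure zero. This proves (b), which clearly implies (a). ∎

### Proof of Theorem 3

**(i)** Feasibility can be decided by testing $\mathcal X$ against the polynomially many scenarios. Assume that the instance is feasible. Since $\Lambda_\kappa^{\rm ag}\subseteq\Lambda$, every $\Lambda$-robust placement is $\Lambda_\kappa^{\rm ag}$-robust.

Conversely, let $\mathcal F$ be $\Lambda_\kappa^{\rm ag}$-robust. Suppose that a scenario of type $(a,l,b,s)\in\Lambda$ leaves an obstruction $S$ without a working sensor. If $S\subseteq\mathcal F$, the same scenario defeats the placement $\mathcal X$, contrary to feasibility. Otherwise, (4) and Lemma 3(ii) give $d_\kappa(S)\le|S\cap\mathcal F|\le s$, contrary to Lemma 3(i). So $\mathcal F$ is $\Lambda$-robust, and Theorem 1 applies.

**(ii)** Fix a type $(a,l,b,s)\in\Lambda$ of weight $\kappa$. Since $\Lambda$ is not agent-dominated, $a\le\kappa-1$.

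We reduce from the hitting set problem. Let $\mathcal C_1,\dots,\mathcal C_q$ be nonempty subsets of a set $U$, and let $\tau$ be the least size of a subset of $U$ meeting all of them. We may assume that $q>\kappa$.

*Construction.* The vertex set is a disjoint union $L\cup R$.

The set $R$ consists of a set $R_*$ of $\kappa-1$ vertices, a two-element set $R_u$ for each $u\in U$, and vertices $r_1,\dots,r_q$.

The set $L$ consists of a two-element *block* $B_u$ for each $u\in U$, and of sets $G_1,\dots,G_q$. Each $G_j$ consists of a set $P_j$ of $s+1$ vertices, a vertex $e_j$, and $\kappa+1$ disjoint *pairs*.

There are arcs

- from each vertex of $L$ to each vertex of $R_*$;
- from each vertex of $B_u$ to each vertex of $R_u$;
- from each vertex of $G_j$ to $r_j$;
- from $e_j$ to each vertex of $R_u$, for $u\in\mathcal C_j$;
- in both directions within each pair;
- from each vertex of $R$ to every other vertex.

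This digraph is strongly connected, has no self-loops, and has $O(|U|+q)$ vertices.

*From placements to hitting sets.* Let $\mathcal F$ be robust, and suppose that $|\mathcal F\cap G_j|\le s+1$. At least $\kappa-s\ge l+b$ pairs in $G_j$ have no sensor. Let $Y$ be the union of $l+b$ such pairs. Fail $a$ agents of $R_*$, one arc in each of $l$ of these pairs, and the undirected links of the other $b$ pairs.

For $S_1=P_j\cup Y$ we have $N(S_1)=R_*\cup\{r_j\}\cup Y$. Therefore

$$|N'(S_1)|=\kappa+|Y|-a-l-2b=|S_1|-1.$$

Since $s$ sensors may fail as well, this dilation must contain $s+1$ sensors. Hence $\mathcal F\cap G_j=P_j$.

Obtain $S_2$ from $S_1$ by replacing one vertex of $P_j$ with $e_j$ and adding all blocks $B_u$ with $u\in\mathcal C_j$. The set and its surviving neighborhood both grow by $2|\mathcal C_j|$, so $S_2$ is also a dilation. It contains only $s$ sensors from $G_j$. Thus $\mathcal F$ meets $B_u$ for some $u\in\mathcal C_j$.

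In particular, every $G_j$ contains at least $s+1$ sensors. Select each $u$ whose block meets $\mathcal F$, and one element of each $\mathcal C_j$ for which $|\mathcal F\cap G_j|\ge s+2$. The result is a hitting set of size at most $|\mathcal F|-(s+1)q$.

*From hitting sets to placements.* Let $T$ be a hitting set. Let $\mathcal F$ consist of all the sets $P_j$ and one vertex of $B_u$ for each $u\in T$. Note that $|\mathcal F|>\kappa$.

Suppose that a scenario of type $(a',l',b',s')\in\Lambda$ leaves an obstruction $S$ without a working sensor. Lemma 3(i) gives $d_\kappa(S)>|S\cap\mathcal F|$, that is,

$$|N(S)|<\kappa+|S\setminus\mathcal F|\qquad\text{or}\qquad|N(S)\setminus S|+|S\cap\mathcal F|\le\kappa. \tag{8}$$

If $S$ meets $R$, then $|N(S)|\ge n-1$ and $N(S)\setminus S=\mathcal X\setminus S$. Either alternative in (8) would then give $|\mathcal F|\le\kappa$. So $S\subseteq L$.

*Case 1: $S$ meets some $G_j$.* Define an injection $\varphi$ from $L\setminus\mathcal F$ to $\mathcal X\setminus R_*$, with $\varphi(x)\in N(x)$, as follows. It sends each $e_i$ to $r_i$, each paired vertex to its partner, and $B_u\setminus\mathcal F$ into $R_u$.

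The set $N(S)$ contains a vertex outside $R_*\cup\varphi(S\setminus\mathcal F)$. If $e_j\notin S$, take $r_j$. If $e_j\in S$, take the vertex of $R_u$ missed by $\varphi$, for some $u\in T\cap\mathcal C_j$. Hence

$$|N(S)|\ge\kappa+|S\setminus\mathcal F|. \tag{9}$$

The second alternative of (8) must therefore hold. Subtracting it from (9) gives $|N(S)\cap S|\ge|S|$, so $S\subseteq N(S)$. The only arcs inside $L$ are those of the pairs. Thus $S$ is a union of whole pairs, and it avoids $\mathcal F$.

By (3) and (9), $S$ is not a dilation, so it is closed. It has therefore lost all $\kappa$ vertices of $R_*\cup\{r_j\}$ as out-neighbors.

*Case 2: $S$ lies in the union of the blocks.* Here $N(S)\subseteq R$, so $S$ is a dilation even if it is closed. We have $|N(S)|\ge\kappa-1+|S|$, with equality only if $S$ is a union of whole blocks. By (3), equality holds and $S$ has lost $\kappa$ out-neighbors.

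In both cases $S$ has lost $\kappa$ out-neighbors in $R$, each of which received at least two arcs from $S$. A failed link of either kind removes at most one arc from $L$ to $R$. Therefore

$$\kappa\le a'+\tfrac12(l'+b').$$

Together with $a'+l'+2b'+s'\le\kappa$, this forces the type to be $(\kappa,0,0,0)$, which is not in $\Lambda$. So $\mathcal F$ is robust.

*Hardness.* The minimum number of sensors is thus $(s+1)q+\tau$. Vertex cover in cubic graphs is APX-hard [28], and its instances satisfy $q\le3\tau$. A $(1+\varepsilon)$-approximate placement yields a $(1+(3s+4)\varepsilon)$-approximate vertex cover. This proves APX-hardness.

Now give cost zero to the sets $P_j$ and cost one to all other vertices. Every placement costs at least $|\mathcal F|-(s+1)q$, with equality for the placements constructed above. The minimum cost is therefore exactly $\tau$. Set covering, equivalently hitting set, is NP-hard to approximate within some constant multiple of the logarithm of the instance size [29]. This gives the second hardness statement.

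*Approximation.* For each scenario, add the following two quantities:

- the number of surviving states without a working sensor, minus the largest number of them that can be matched to distinct surviving out-neighbors;
- the number of sink strongly connected components of the surviving digraph that have no working sensor.

The first is the nullity of the unmeasured set in a transversal matroid, and the second counts uncovered sets. Both are integer-valued, nonincreasing and supermodular in $\mathcal F$.

Let $\Phi(\mathcal F)$ be the sum over all scenarios. Then $\Phi(\mathcal F)=0$ exactly when $\mathcal F$ is robust, and $\Phi(\emptyset)$ is polynomial in $n$. On feasible instances, Wolsey's greedy algorithm for submodular covering [30] has ratio at most $1+\ln\Phi(\emptyset)=O(\log n)$. ∎

### Proof of Theorem 4

We first show that few sensors suffice to deal with all large obstructions. The idea of sampling against sets with small boundary goes back to Kleinberg's detection sets [27].

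**Lemma 4.** *For every $\kappa$ and $\varepsilon\in(0,1)$ there is an integer $g$ with the following property. In any digraph on $n$ vertices, one can find in polynomial time a set $Q$ with $|Q|\le\varepsilon n$ such that $|Q\cap T|>\kappa$ whenever*

- *$|T|\ge g$ and $|N(T)\setminus T|\le\kappa$, and*
- *some vertex of $T$ reaches all of $T$ by paths inside $T$.*

*Proof.* Order the vertices. Given $T$, accept a vertex that reaches all of $T$. Repeatedly examine the first unexamined out-neighbor of the accepted set, accepting it if it lies in $T$ and rejecting it otherwise. Stop when $g$ vertices have been accepted.

There are at most $\kappa$ rejections, and the accepted set is determined by the starting vertex and the positions of the rejections. Hence there is a computable list of at most $n(g+\kappa)^\kappa$ sets of size $g$ such that every $T$ contains one of them.

Sample each vertex independently with probability $\varepsilon/2$. Then add every listed set that contains at most $\kappa$ sampled vertices. For $g>\kappa$ the resulting set has the required intersections. Its expected size is at most

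$$\frac{\varepsilon n}2+n(g+\kappa)^\kappa\,g\,\Pr[\mathrm{Bin}(g,\varepsilon/2)\le\kappa].$$

This is at most $\varepsilon n$ for large $g$. The method of conditional expectations makes the construction deterministic. ∎

*Lower bound.* If $\deg(x)\le h$, some permitted scenario makes $\{x\}$ closed. So the unmeasured states lie in $\mathcal H_h$. By Lemma 1 and Hall's theorem, they can be matched to distinct out-neighbors. Hence at least $n-\mu_h$ sensors are needed.

*Construction.* Put $\kappa=\kappa(\Lambda)$ and $\delta=\max\{2,h+1\}$. Under either hypothesis, $\mathcal X$ is robust and every vertex of $\mathcal H_h$ has degree at least $\delta$.

Choose $I\subseteq\mathcal H_h$ of size $\mu_h$ and an injection $\varphi$ on $I$ with $\varphi(x)\in N(x)$. Let $\mathcal D_\varphi$ be the digraph on $\mathcal X$ that has an arc $(x,y)$ whenever $y\in I$ and $\varphi(y)\in N(x)$.

Apply Lemma 4 to $\mathcal D$ and to $\mathcal D_\varphi$, obtaining $Q_1$ and $Q_2$. Let $Q_0$ be the set of vertices whose ball of radius $2\kappa g$ does not induce a tree. The placement

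$$\mathcal F=(\mathcal X\setminus I)\cup Q_0\cup Q_1\cup Q_2$$

has size at most $n-\mu_h+2\varepsilon n+o(n)$. Since $\varepsilon$ is arbitrary, it remains to prove that $\mathcal F$ is robust.

Suppose that a scenario of type $(a,l,b,s)\in\Lambda$ leaves an obstruction without a working sensor, and let $S$ be an inclusion-minimal one. Then $|S\cap\mathcal F|\le s\le\kappa$. Since $\mathcal X$ is robust, $S\not\subseteq\mathcal F$. Under either hypothesis, $S\subseteq\mathcal H_h$.

*Step 1: $S\cup N(S)$ induces a forest.* If $S$ is closed, minimality makes it strongly connected, and $|N(S)\setminus S|\le\kappa$ by (3). The choice of $Q_1$ gives $|S|<g$.

Suppose instead that $S$ is a dilation. Let $V$ be the set of $x\in S$ such that $x\notin I$ or $\varphi(x)\notin N'(x)$. Then $|V|\le s+a+l+2b\le\kappa$. Let $S'$ be the set reachable from $V$ in $\mathcal D_\varphi$ by paths inside $S$. For $y\in S\setminus S'$ we have $\varphi(y)\in N'(S)\setminus N(S')$. Hence

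$$|N'(S')|\le|N'(S)|-|S\setminus S'|<|S'|,$$

and minimality gives $S'=S$.

The number of out-neighbors of $S$ in $\mathcal D_\varphi$ that lie outside $S$ is at most

$$|N(S)|-|S\cap I|\le(|S|-1+a+l+2b)-(|S|-s)<\kappa.$$

The same bound holds for the set reachable inside $S$ from any single vertex of $V$. By the choice of $Q_2$, each such set has fewer than $g$ vertices. Thus $|S|<\kappa g$.

Moreover, $S$ cannot be split into two nonempty parts with disjoint out-neighborhoods, since one part would be a smaller dilation.

In both cases, $S\cup N(S)$ lies within distance $2|S|\le2\kappa g$ of each vertex of $S$. Some vertex of $S$ is outside $Q_0$, which proves the claim.

*Step 2: the contradiction.* Suppose that $S$ is closed, so that it induces a subtree. If $|S|=1$, it has at least $\delta$ outside out-neighbors. Otherwise it has two leaves, which contribute at least $2(\delta-1)\ge\delta$ distinct outside out-neighbors. Each failed agent or link removes at most one of these. Since $a+l+b\le h<\delta$, the set $S$ cannot be closed.

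Suppose that $S$ is a dilation. Ignore self-loops, which can only shrink neighborhoods. Partition $S$ into the classes generated by the relation of sharing an out-neighbor. Different classes have disjoint neighborhoods. The vertices of one class $K$ are at even distances in a forest, so no two are adjacent.

The arcs leaving $K$ are therefore distinct edges of a forest on $|K|+|N(K)|$ vertices. Hence $\delta|K|\le|K|+|N(K)|-1$, and so

$$|N(K)|\ge(\delta-1)|K|+1\ge|K|+h.$$

No link has both ends in $K$, so each failed agent or link removes at most one vertex from $N(K)$. Thus $|N'(K)|\ge|K|$. Summing over the classes gives $|N'(S)|\ge|S|$, a contradiction. ∎

### Proof of Corollary 2

We use [26, Theorem 3] in the following form. Suppose that bipartite graphs with $n$ vertices on each side converge locally to the two-type unimodular Galton–Watson tree with degree generating functions $\alpha,\beta$ of equal, finite and positive mean. Then the unmatched fraction of either side in a maximum matching tends to

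$$\max_{0\le t\le1}\left\{\alpha\!\left(1-\frac{\beta'(1-t)}{\beta'(1)}\right)-1+\beta(1-t)+t\beta'(1-t)\right\}.$$

The configuration model is locally tree-like in probability. Its tail–head bipartite graph converges locally in probability to the two-type tree given by the out-degree and in-degree laws. By passing to almost surely convergent subsequences, we may apply the deterministic statements.

Delete all edges at tails outside $\mathcal H_h$. In the limit, the tail degrees now have generating function $\alpha$. Each edge at a head survives independently with probability $\theta$, so the head degrees have generating function $\beta(t)=\psi(1-\theta+\theta t)$. Both means equal $\theta\bar d$.

For $\theta>0$, the substitution $w=\theta t$ shows that $(n-\mu_h)/n$ tends to (6). For $\theta=0$, both the limit and (6) equal one. Theorem 4(i) completes the proof. ∎
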